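\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\C{{\bf C}} \def\G{{\bf G}} \def\I{{\bf I}} \def\K{{\bf K}} \def\M{{\bf M}}
\def\Q{{\bf Q}} \def\R{{\bf R}} \def\U{{\bf U}} \def\V{{\bf V}} \def\W{{\bf W}}
\def\X{{\bf X}} \def\Y{{\bf Y}}
\def\ba{{\bf a}} \def\bd{{\bf d}} \def\f{{\bf f}} \def\g{{\bf g}} \def\bu{{\bf u}}
\def\bv{{\bf v}} \def\w{{\bf w}} \def\y{{\bf y}} \def\z{{\bf z}}
\def\Ph{{\boldsymbol\Phi}} \def\Om{{\boldsymbol\Omega}} \def\Ga{{\boldsymbol\Gamma}}
\def\EM{{\mathcal E}} \def\FM{{\mathcal F}} \def\HM{{\mathcal H}}
\def\OM{{\mathcal O}} \def\PM{{\mathcal P}} \def\RB{{\mathbb R}}
\def\range{\mathrm{range}} \def\rk{\mathrm{rank}}

\title{Optimal Sketches Between the Randomized Power Method\\ and the Block Lanczos Method}
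\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized power method and the block Lanczos method for the truncated SVD rest on the same matrix products. The former keeps the last iterate; the latter keeps all iterates and needs far fewer of them. This paper determines how much has to be kept. We show that a gap-independent $(1+\epsilon)$ spectral norm bound at rank $k$ can be obtained, at the Lanczos iteration count, from $\OM((k+\log n)/\sqrt{\epsilon})$ stored vectors instead of $\OM(k\log n/\sqrt{\epsilon})$. Each stored vector is a fixed weighted sum of columns of one iterate. In high dimension we find the entire trade-off between iterations and stored vectors, with a lower bound that covers every oblivious compression of the Krylov matrix. For $k\gg\log n$, and away from the Lanczos limit, we also find the constant: storing $c$ vectors accelerates the power method by the factor $(1+o(1))\,c/k$. In contrast, storing $o(\log n)$ whole iterates gives no first-order gain.
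\end{abstract}

\section{Introduction} \label{sec:intro}

A truncated singular value decomposition (SVD) of a large matrix is commonly extracted from a small sketch of its column space. Let $\M\in\RB^{m\times n}$ be the data matrix, $k$ the target rank, and $\X\in\RB^{n\times p}$ ($p\ge k$) a standard Gaussian matrix. The power iteration produces
\[
\C_{[j]}\;=\;(\M\M^T)^j\M\X,\qquad j=0,1,\dots,t .
\]
When $t=\OM(\epsilon^{-1}\log n)$, the last iterate alone yields a rank $k$ approximation with $(1+\epsilon)$ relative error in the spectral norm \cite{hmt,boutsidis,gu}.\footnote{In informal statements we assume $\epsilon\ge 1/n$ and constant failure probability.} Musco \& Musco \cite{musco} proved that $t=\OM(\epsilon^{-1/2}\log n)$ is enough if the sketch is the Krylov matrix
\[
\K\;=\;\big[\C_{[0]},\,\C_{[1]},\,\cdots,\,\C_{[t]}\big]\in\RB^{m\times (t+1)p}.
\]
Neither sketch requires any knowledge of the spectrum.

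Wang, Zhang, \& Zhang \cite{wzz} treated the two methods by one argument, stated both bounds in the sharper form $\sigma_{k+1}^2+\epsilon\sigma_{p+1}^2$, and covered warm starts. They viewed $\K$ as a record of the power iteration, and they weighed passes through the data against space. Seen this way, the two methods are the ends of a scale, and one wonders what lies between them. \emph{If only $c$ vectors may be stored during $t$ power iterations, which vectors should they be, and how accurate is the result?}

The obvious candidate is a selection of $c/p$ iterates, as in the limited-memory methods of \cite{lmsvd,arr}. It turns out to be a poor choice. A better one is to divide the $p$ columns into groups, multiply the $l$-th column of every group by a fixed number $\mu_l$ after each iteration, and store only the sum of each group. With suitable $\mu_l$ and large groups, the iteration numbers of the stored vectors add up. If $c_j$ vectors are stored at iteration $j$, the sketch has the worst-case accuracy of
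\[
\frac1p\sum_j j\,c_j
\]
power iterations, and no choice of vectors does better at rank $p$. For example, $2p$ vectors taken from the late iterations are worth $2t$ iterations, whereas two complete iterates are worth only $t$. These are first-order statements for large $n$; Theorem~\ref{thm:tradeoff} makes them precise.

We work in exact arithmetic, as do \cite{musco,wzz}. Our subject is sketches formed from the plain power iteration and followed by one Rayleigh--Ritz step. Methods that use inner products to combine different iterates, such as restarted or two-pass Lanczos, can run with few vectors, and so can a Chebyshev filter supplied with an accurate estimate of $\sigma_{k+1}$ \cite{saad}. Our lower bounds do not apply to them.

The contributions are the following.
\begin{itemize}
\item For every $t$ between the Lanczos and the power method iteration counts, we attain the error $\sigma_{k+1}^2+\epsilon\sigma_{p+1}^2$ with $\OM\big((p+\log n)\log n/(\epsilon t)\big)$ stored vectors. At the Lanczos end, this shrinks the sketch of \cite{musco,wzz} by a factor of order $\min\{p,\log n\}$. Warm starts are covered as well.
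\item We prove lower bounds that match at rank $k=p$. They hold even if the vectors taken from each iterate are chosen with full knowledge of $\M$ and $\X$. They also hold for every compression $\K\Om$ with $\Om$ independent of $\M$. For $k\gg\log n$ and away from the Lanczos end, the leading constants agree.
\item We show that storing whole iterates, or any subset of the columns of $\K$, requires $\Theta\big(k\log^2 n/(\epsilon t)\big)$ vectors once $t$ is a constant factor below the power method count.
\end{itemize}
As a by-product, we obtain a gap-dependent bound in which the number of correct digits is added to the block size rather than multiplied by it.

Section~\ref{sec:prelim} sets up the notation, and Section~\ref{sec:main} states the main theorems and compares them with earlier work. The upper bounds are proved in Section~\ref{sec:init} (initialization) and Section~\ref{sec:conv} (convergence), and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:gap} gives the gap-dependent bound. The appendix contains the remaining proofs.

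\section{Preliminaries} \label{sec:prelim}

This section fixes the matrix notation and translates sketches into spaces of polynomials. Throughout, $1\le k\le p<n$, $t\ge1$, and $\epsilon,\delta\in(0,1]$.

\subsection{Matrix Algebra}

Appending zero rows if necessary, we assume $m\ge n$. We write the SVD as $\M=\sum_{i=1}^n\sigma_i\bu_i\bv_i^T$ with $\sigma_1\ge\dots\ge\sigma_n$, and we put $\lambda_i=\sigma_i^2$. The sum of the first $k$ terms is $\M_k$, and $\U_k$, $\V_k$ hold the first $k$ singular vectors. The principal angle $\theta_k(\U_k,\Y)$ is the largest angle between a vector of $\range(\U_k)$ and the subspace $\range(\Y)$. If $\Y$ has orthonormal columns, its cosine is $\sigma_k(\Y^T\U_k)$.

For a sketch $\R$ with orthonormal basis $\Q$, the matrix
\[
\PM^F_{\R,k}(\M)\;=\;\Q(\Q^T\M)_k
\]
is a best Frobenius norm approximation of rank at most $k$ with columns in $\range(\R)$ \cite{boutsidis}. Our upper bounds concern this computable matrix. Our lower bounds concern $\|\M-\R\R^\dag\M\|_2$, so they hold for every approximation with columns in $\range(\R)$, whatever its rank.

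\subsection{Records and Matrix Polynomials} \label{sec:records}

A \emph{record} of the power iteration is a matrix
\[
\R\;=\;\big[\C_{[0]}\W_0,\,\cdots,\,\C_{[t]}\W_t\big],\qquad \W_j\in\RB^{p\times c_j},\quad c_j\ge0 .
\]
Its \emph{size} is $c=\sum_jc_j$. It is a \emph{column record} if it consists of columns of $\K$.

Let $\g_i=\X^T\bv_i\in\RB^p$. To a vector polynomial $\f(x)=\sum_{j=0}^t x^j\w_j$ with $\w_j\in\RB^p$ we associate
\begin{equation}\label{eq:y}
\y(\f)\;=\;\sum_{j=0}^t\C_{[j]}\w_j\;=\;\sum_{i=1}^n\sigma_i\,\big(\g_i^T\f(\lambda_i)\big)\,\bu_i .
\end{equation}
Then $\range(\R)=\y(\FM)$, where $\FM$ is the space of those $\f$ with $\w_j\in\range(\W_j)$ for all $j$. This space is invariant under the dilations $\f(x)\mapsto\f(\tau x)$, $\tau>0$.

A \emph{$(\gamma,\eta)$-filter} for the record is a $p\times p$ matrix polynomial $\Ph$ whose columns lie in $\FM$ and which satisfies
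\[
\Ph(1)=\I_p,\qquad \|\Ph(x)\|_2\le\eta\quad\text{for }0\le x\le e^{-\gamma}.
\]
The analyses in \cite{musco,wzz} use a monomial or a Chebyshev polynomial times $\I_p$. Our gain comes from filters that are not diagonal.

For a scalar or vector polynomial we write $\|\f\|_{[0,\tau]}^2=\int_0^\tau\|\f(x)\|_2^2\,x\,dx$. The next lemma limits the growth of a polynomial with few terms. It is a variant of Newman's inequality \cite{newman}, and Appendix~\ref{app:muntz} derives it from the M\"untz--Legendre polynomials \cite{bez}.

\begin{lemma}\label{lem:muntz}
Let $f$ be a real polynomial of degree at most $t$ with at most $s$ nonzero coefficients. For every $u\ge0$,
\[
e^u|f(e^u)|\;\le\;\sqrt2\,(t+1)\exp\Big(u(t+1)+\sqrt{8u(t+1)s}\Big)\,\|f\|_{[0,1]} .
\]
\end{lemma}

\section{Main Results} \label{sec:main}

Sections~\ref{sec:main:upper} and \ref{sec:main:lower} give non-asymptotic upper and lower bounds. Section~\ref{sec:main:tradeoff} combines them, and Section~\ref{sec:compare} discusses earlier work.

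\subsection{Gap-Independent Upper Bounds} \label{sec:main:upper}

We allow two kinds of initialization.
\begin{itemize}
\item {\bf (Random Start)} $\X$ is standard Gaussian, and $N=n$.
\item {\bf (Warm Start)} $\X=\X_0\Ga$, where $\X_0\in\RB^{n\times r}$ is fixed, has orthonormal columns, and satisfies $\tan\theta_p(\V_p,\X_0)\le\beta$, and $\Ga\in\RB^{r\times p}$ is standard Gaussian. Here $N=r(1+\beta^2)$.
\end{itemize}
The first is the case $\X_0=\I_n$ of the second. In both cases we put
\begin{equation}\label{eq:L}
L\;=\;\ln\frac{8p^3\sqrt N}{\epsilon\,\delta^{3/2}} .
\end{equation}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\gamma=\epsilon/(1+\epsilon)$ and suppose that $\gamma t<L$. Let $S\subset\{1,\dots,t\}$ and the integer $q\ge1$ satisfy
\begin{equation}\label{eq:cond}
\gamma\sum_{j\in S}j\;\ge\;L\big(\sqrt q+\sqrt{2L}\big)^2 .
\end{equation}
Then there are matrices $\W_j$, depending on neither $\M$ nor $\X$, with $c_j=\lceil p/q\rceil$ for $j\in S$ and $c_j=0$ otherwise, that have the following property. For every $\M$, with probability at least $1-\delta$, the record $\R$ and its orthonormal basis $\Q$ satisfy
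\begin{equation}\label{eq:goal}
\big\|\M-\PM^F_{\R,k}(\M)\big\|_2^2\le\sigma_{k+1}^2+\epsilon\sigma_{p+1}^2
\quad\text{and}\quad
\sigma_k^2(\Q^T\M)\ge\sigma_k^2-2\epsilon\sigma_{p+1}^2
\end{equation}
for all $k\le p$. If $q=1$, one may take $\W_j=\I_p$ for $j\in S$. In the remaining case $\gamma t\ge L$, the record $\R=\C_{[t]}$ has the same property.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:filter} supplies a $(\gamma,pe^{-L})$-filter. Lemma~\ref{lem:init} turns it into approximate singular vectors, and Lemma~\ref{lem:norm} turns these into \eqref{eq:goal}.
\end{proof}

If $q\gg L$ and $q$ divides $p$, condition \eqref{eq:cond} reads $\gamma\cdot\frac1p\sum_jjc_j\ge(1+o(1))L$. This is the requirement $\gamma t\ge L$ of the power method, with $\frac1p\sum_jjc_j$ in place of $t$.

\begin{corollary}\label{cor:size}
For every $t\ge5L/\sqrt\epsilon$, a record of size
\[
c\;\le\;\max\Big\{p,\;\frac{38\,L\,(p+L)}{\epsilon\,t}\Big\}
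\]
satisfies \eqref{eq:goal} with probability at least $1-\delta$. In particular, $t=\lceil5L/\sqrt\epsilon\rceil$ iterations and $8(p+L)/\sqrt\epsilon$ stored vectors suffice.
\end{corollary}

\begin{proof}
We may assume $\gamma t<L$, so that $\epsilon t<2L$. Note that $L>2$. Take $q=\lfloor L\rfloor\ge2L/3$, and let $S$ be the last $s=\lceil24L^2/(\epsilon t)\rceil\le t$ iterations. The left side of \eqref{eq:cond} is at least $\epsilon st/4\ge6L^2$, and the right side is at most $(1+\sqrt2)^2L^2<6L^2$. Since $L^2/(\epsilon t)>1$, the size is $s\lceil p/q\rceil\le\frac{25L^2}{\epsilon t}\big(1+\frac{3p}{2L}\big)$.
\end{proof}

\subsection{Gap-Independent Lower Bounds} \label{sec:main:lower}

In this subsection $\X$ is standard Gaussian, and $n$ is so large that
\[
L'\;=\;\ln\frac{\epsilon\sqrt{\delta n}}{14\,p\,(t+1)^{3/2}}\;>\;0 .
\]
We say that a sketch $\R$ \emph{succeeds} if $\|\M-\R\R^\dag\M\|_2^2\le(1+\epsilon)\sigma_{k+1}^2$.

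\begin{theorem}[Records]\label{thm:lower}
There is an $n\times n$ matrix $\M$ such that, with probability at least $1-\delta$, every record that succeeds has the following properties.
\begin{enumerate}
\item[(i)] $\epsilon\sum_j(j+1)c_j\ge kL'$.
\item[(ii)] The number $s$ of indices $j$ with $c_j>0$ satisfies
\begin{equation}\label{eq:few}
\epsilon(t+1)+\sqrt{8\epsilon(t+1)s}\;\ge\;L' .
\end{equation}
\item[(iii)] If the record is a column record, then \eqref{eq:few} also holds with $s=c/k$.
\end{enumerate}
\end{theorem}

One event serves for all records, so the $\W_j$ may depend on $\M$ and $\X$. For instance, the theorem covers Ritz vectors saved from individual iterates.

One might hope to do better by mixing different iterates. An \emph{oblivious compression} of size $c$ is a sketch $\K\Om$ with $\Om\in\RB^{(t+1)p\times c}$, where the joint law of $(\X,\Om)$ does not depend on the input matrix. Examples are random projections of $\K$ and banks of polynomial filters fixed in advance.

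\begin{theorem}[Oblivious Compressions]\label{thm:oblivious}
Let $\M$ be the matrix of Theorem~\ref{thm:lower}. Let $\pi(\tau)$ be the probability that a given oblivious compression of size $c$ succeeds on the input $\sqrt\tau\,\M$.
\begin{enumerate}
\item[(i)] If $\limsup_{\tau\to\infty}\pi(\tau)>\delta$, then $\epsilon(t+1)c\ge kL'$, and \eqref{eq:few} holds with $s=\min\{c,t+1\}$.
\item[(ii)] $\displaystyle\inf_{1\le\tau\le e}\pi(\tau)\le\delta+\frac{7\epsilon(t+1)c}{kL'}$.
\end{enumerate}
\end{theorem}

By (ii), the bound $ct=\Omega(kL'/\epsilon)$ persists when the scale of the input is known up to a constant factor. Both theorems are proved in Section~\ref{sec:lower}.

\subsection{The Optimal Trade-Off} \label{sec:main:tradeoff}

Given $n,k,p,t,c$, call $\epsilon$ \emph{attainable} if some oblivious compression $\R$ of size at most $c$ satisfies $\|\M-\PM^F_{\R,k}(\M)\|_2^2\le(1+\epsilon)\sigma_{k+1}^2$ with probability at least $2/3$ for every $\M$ with $n$ columns. Let $\epsilon^\star$ be the infimum of the attainable values. Define $\epsilon^\star_{\rm col}$ in the same way using only column records.

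\begin{theorem}[Trade-Off]\label{thm:tradeoff}
Let $n\to\infty$ with $c\ge k$, $\ln(pt)=o(\ln n)$, and $t/\ln n\to\infty$. Then
\[
\epsilon^\star=\Theta\bigg(\frac{\ln^2n}{t^2}+\frac{\ln n}{t}\cdot\frac{k+\ln n}{c+\ln n}\bigg),
\qquad
\epsilon^\star_{\rm col}=\Theta\bigg(\frac{\ln^2n}{t^2}+\frac{\ln n}{t}\cdot\frac{\ln n}{c/k+\ln n}\bigg).
\]
Moreover,
\begin{align*}
\epsilon^\star&=(1+o(1))\,\frac kc\cdot\frac{\ln n}{2t}&&\text{if }k/\ln n\to\infty\text{ and }c/k=o(t/\ln n),\\
\epsilon^\star_{\rm col}&=(1+o(1))\,\frac{\ln n}{2t}&&\text{if }c/k=o(\ln n).
\end{align*}
All the upper bounds are attained by records.
\end{theorem}

Appendix~\ref{app:tradeoff} deduces this from the three preceding theorems. The quantity $\frac{\ln n}{2t}$ is the worst-case error of the plain power method.

\subsection{Comparisons to the Existing Bounds} \label{sec:compare}

Table~\ref{tab} lists the iteration counts and sketch sizes.

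\begin{table}[t]
\caption{Cost of the bound $(1+\epsilon)\sigma_{k+1}^2$ with block size $p=k$. The last two rows assume $\ln(k/\epsilon)=o(\ln n)$ and $3\epsilon^{-1/2}\ln n\le t\le\frac14\epsilon^{-1}\ln n$.}
\label{tab}
\begin{center}
\begin{tabular}{l c c}
\hline
 & \#iterations & sketch size\\
\hline
power method \cite{hmt,boutsidis,gu,wzz} & $\OM(\epsilon^{-1}\log n)$ & $k$\\
block Lanczos \cite{musco,wzz} & $\OM(\epsilon^{-1/2}\log n)$ & $\OM(\epsilon^{-1/2}k\log n)$\\
this work, Corollary~\ref{cor:size} & $\OM(\epsilon^{-1/2}\log n)$ & $\OM(\epsilon^{-1/2}(k+\log n))$\\
this work, best column record & $t$ & $\Theta(k\log^2n/(\epsilon t))$\\
this work, best record or compression & $t$ & $\Theta((k+\log n)\log n/(\epsilon t))$\\
\hline
\end{tabular}
\end{center}
\end{table}

Liu, Wen, \& Zhang \cite{lmsvd} and Wen \& Zhang \cite{arr} perform Rayleigh--Ritz steps on a few consecutive iterates. The acceleration proved in \cite{arr} relies on decay of the spectrum. Theorem~\ref{thm:lower}(iii) shows that, for a single such step, some assumption of this kind is necessary. Meyer, Musco, \& Musco \cite{mmm} analyze a single-vector iteration that stores only its last iterates, with a rate of power method type. Taking only a few directions from each block is familiar from tangential interpolation in model reduction \cite{gvv}. We know of no earlier bound on the gap-independent trade-off between $t$ and $c$.

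A different way to shrink the Krylov space is to use a block size $b<k$ \cite{mmm,chen,ks}. Chen {\em et al.}\ \cite{chen} obtain dimension $\OM\big(\epsilon^{-1/2}(k\log\frac{\kappa}{g}+b\log n)\big)$, where $g$ is the smallest relative gap among the leading singular values and $\kappa$ is their condition number. Kressner \& Shao \cite{ks} replace $g$ by a gap of order $b$. Some gap dependence is unavoidable, because $b$ columns capture only $b$ directions of a repeated singular value. Creating gaps by perturbing the matrix \cite{mmm,chen} brings back the product $k\log n$. Our multipliers $\mu_l$ also serve to separate repeated singular values, but they act on the starting columns and leave $\M$ unchanged. The resulting bound involves neither $g$ nor $\kappa$.

The lower bounds of Bakshi \& Narayanan \cite{bn} and of Zhang {\em et al.}\ \cite{zhang} count matrix--vector products of adaptive algorithms and do not charge for storage. Ours concern a narrower class of methods and a different resource.

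\section{Analysis of Initialization} \label{sec:init}

This section shows that any filter yields good approximate singular vectors. Following the construction of the matrix $\bf Z$ in \cite[Theorem 4.1]{wzz}, and the classical analysis of subspace iteration \cite{saad}, we use the block to annihilate leading components.\footnote{We do not use the probability estimate of \cite[Theorem 4.1]{wzz}. After the annihilation only a square Gaussian matrix remains, and we obtain a polynomial rather than a Gaussian tail.} We do this for one singular vector at a time, so that nothing needs to be known about $\Ph$ outside $[0,e^{-\gamma}]\cup\{1\}$. Put $\alpha=\sigma_{p+1}^2$ and $p'=\min\{p,\rk(\M)\}$.

\begin{lemma}\label{lem:init}
Let $\gamma>0$, and let the $\W_j$ be fixed matrices whose record has a $(\gamma,pe^{-L})$-filter. With probability at least $1-\delta$, $\range(\R)$ contains vectors
\[
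\y_i=\sigma_i\bu_i+\bd_i,\qquad \bd_i\in\mathrm{span}\{\bu_{p+1},\dots,\bu_n\},\qquad i=1,\dots,p',
\]
such that the projections $\bd_i'$ of $\bd_i$ on $\mathrm{span}\{\bu_j:\lambda_j\le e^{-\gamma}\lambda_i\}$ satisfy $\sum_i\|\bd_i'\|_2^2\le\epsilon^2\alpha/8$.
\end{lemma}

\begin{proof}
Let $\Ph$ be the filter and fix $i\le p'$. Choose a unit vector $\z_i\in\RB^p$ that solves the $p-1$ equations
\[
\g_j^T\Ph(\lambda_j/\lambda_i)\,\z_i=0,\qquad j\le p,\ j\ne i,
\]
as a measurable function of these $\g_j$ alone. Put $\zeta_i=\g_i^T\z_i$.

We have $\g_j=\Ga^T\X_0^T\bv_j$ and $\sigma_p(\X_0^T\V_p)\ge(1+\beta^2)^{-1/2}$. Hence $\X_0^T\bv_i$ is at distance at least $(1+\beta^2)^{-1/2}$ from the span of the other columns of $\X_0^T\V_p$. Given the $\g_j$ with $j\le p$, $j\ne i$, the variable $\zeta_i$ is therefore Gaussian with variance at least $(1+\beta^2)^{-1}$. Thus $\Pr(|\zeta_i|\le a)\le a\sqrt{1+\beta^2}$ for all $a>0$. By the union bound and Markov's inequality, with probability at least $1-\delta$,
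\[
\min_{i\le p'}|\zeta_i|\ge\frac{\delta}{2p\sqrt{1+\beta^2}}
\qquad\text{and}\qquad
\sum_{j=1}^n\|\g_j\|_2^2=\|\Ga\|_F^2\le\frac{2rp}{\delta}.
\]

By dilation invariance, $\f_i(x)=\zeta_i^{-1}\Ph(x/\lambda_i)\z_i$ lies in $\FM$. Since $\Ph(1)=\I_p$, formula \eqref{eq:y} gives $\y(\f_i)=\sigma_i\bu_i+\bd_i$ with
\[
\bd_i=\zeta_i^{-1}\sum_{j>p}\sigma_j\big(\g_j^T\Ph(\lambda_j/\lambda_i)\z_i\big)\bu_j .
\]
In the terms that make up $\bd_i'$ we have $\sigma_j^2\le\alpha$ and $\|\Ph(\lambda_j/\lambda_i)\|_2\le pe^{-L}$. Therefore
\[
\sum_i\|\bd_i'\|_2^2\le p\cdot\frac{4p^2(1+\beta^2)}{\delta^2}\cdot\alpha\,p^2e^{-2L}\cdot\frac{2rp}{\delta}
=\frac{8Np^6}{\delta^3}e^{-2L}\alpha=\frac{\epsilon^2\alpha}{8}. \qedhere
\]
\end{proof}

\section{Gap-Independent Convergence Bounds} \label{sec:conv}

The power method would need the filter $x^\omega\I_p$ with $\omega=L/\gamma$. This section imitates it with polynomials of degree $t<\omega$. Section~\ref{sec:nodes} constructs the multipliers $\mu_l$, and Section~\ref{sec:filter} constructs the record.

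\subsection{The Multipliers} \label{sec:nodes}

The multipliers are weighted Fekete points, whose Lagrange polynomials are well known to be bounded by the weight \cite{st}. The work lies in counting the points beyond $e^\gamma$.

\begin{lemma}\label{lem:fekete}
Let $S$ be a finite nonempty set of positive integers with sum $D$. Let $\omega>\max S$ and $\gamma>0$, and let $q$ be an integer with
\[
1\le q\le D/\omega-\sqrt{2\gamma D}.
\]
Then there are $\mu_1,\dots,\mu_q>e^\gamma$ and $f_1,\dots,f_q\in\mathrm{span}\{x^j:j\in S\}$ such that
\[
f_l(\mu_l)=\mu_l^\omega,\qquad f_l(\mu_{l'})=0\ \ (l'\ne l),\qquad |f_l(x)|\le\max\{1,x^\omega\}\ \ (x\ge0).
\]
\end{lemma}

\begin{proof}
Let $s=|S|$. On $[0,\infty)^s$ define
\[
V(x_1,\dots,x_s)=\det\big[x_i^{\,j}\big]_{i\le s,\,j\in S},
\qquad
H=\frac{|V|}{\prod_i\max\{1,x_i^\omega\}} .
\]
Each function $x^j/\max\{1,x^\omega\}$ with $j\in S$ is bounded and tends to zero at $0$ and at $\infty$. So $H$ attains a positive maximum, at a point with $0<x_1<\dots<x_s$. We perturb this point in two ways.

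(1) Multiply every $x_i$ by $e^u$. This multiplies $V$ by $e^{uD}$. At $u=0$, the right derivative of $\ln H$ is $D-\omega\,\#\{i:x_i\ge1\}$, and the left derivative is $D-\omega\,\#\{i:x_i>1\}$. By maximality,
\begin{equation}\label{eq:count}
\#\{i:x_i>1\}\;\le\;D/\omega\;\le\;\#\{i:x_i\ge1\}.
\end{equation}

(2) Let $\psi(x)=\min\{\max\{\ln x,0\},\gamma\}$, and multiply each $x_i$ by $e^{u\psi(x_i)}$ with $u\ge0$. The logarithm of the denominator of $H$ grows at the rate $\omega\sum_i\psi(x_i)$. By the first inequality of \eqref{eq:count}, this rate is at most $\gamma D$.

The numerator $|V|$ is $\prod_{i<i'}(x_{i'}-x_i)$ times a Schur polynomial. The latter has nonnegative coefficients \cite[Chapter I]{macdonald}, so it does not decrease with $u$. At $u=0$, then, $\ln|V|$ grows at a rate of at least
\[
\sum_{i<i'}\frac{x_{i'}\psi(x_{i'})-x_i\psi(x_i)}{x_{i'}-x_i}.
\]
Every term is nonnegative because $x\psi(x)$ is nondecreasing. A term with both points in $[1,e^\gamma]$ is at least $1$, because $(x\ln x)'\ge1$ there. If $s_0$ of the points lie in $[1,e^\gamma]$, maximality gives $\binom{s_0}{2}\le\gamma D$. Hence $s_0<1+\sqrt{2\gamma D}$.

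(3) By the second inequality of \eqref{eq:count}, the number of points beyond $e^\gamma$ is at least $D/\omega-s_0>q-1$. Call $q$ of them $\mu_1,\dots,\mu_q$. If $\mu_l=x_i$, put
\[
f_l(x)=\mu_l^\omega\,\frac{V(x_1,\dots,x_{i-1},x,x_{i+1},\dots,x_s)}{V(x_1,\dots,x_s)} .
\]
The interpolation conditions are immediate. The ratio $|f_l(x)|/\max\{1,x^\omega\}$ is a value of $H$ divided by its maximum, so it is at most $1$.
\end{proof}

When $S$ consists of consecutive integers, $\ln H$ is a concave function of $\ln x_1<\dots<\ln x_s$. The multipliers can then be found once, before any data are seen, by a convex program in $s$ variables.

\subsection{The Record and Its Filter} \label{sec:filter}

\begin{theorem}\label{thm:filter}
Let $\gamma,L>0$. If $\gamma t\ge L$, the record $\C_{[t]}$ has a $(\gamma,pe^{-L})$-filter. If $\gamma t<L$ and \eqref{eq:cond} holds, then so does a record with $c_j=\lceil p/q\rceil$ for $j\in S$ and $c_j=0$ otherwise. Its matrices $\W_j$ depend only on $S,p,q,\gamma,L$, and for $q=1$ they may be taken to be $\I_p$.
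\end{theorem}

\begin{proof}
In the first case take $\Ph(x)=x^t\I_p$. In the second case put $\omega=L/\gamma>t$ and $D=\sum_{j\in S}j$. Condition \eqref{eq:cond} says that $\sqrt{\gamma D}\ge\sqrt{Lq}+\sqrt2L$. Therefore
\[
\frac D\omega-\sqrt{2\gamma D}=\frac{\sqrt{\gamma D}}{L}\big(\sqrt{\gamma D}-\sqrt2L\big)\ge q,
\]
and Lemma~\ref{lem:fekete} applies.

Divide the $p$ coordinates into $\lceil p/q\rceil$ groups of size at most $q$. For $j\in S$, let $\W_j$ have one column for each group. For a group of size $q'$, this column vanishes outside the group and equals
\[
\w_j=\big(\mu_1^{\,j-\omega},\dots,\mu_{q'}^{\,j-\omega}\big)^T
\]
inside it. For $q=1$, $\W_j$ is a positive multiple of $\I_p$. Let $\Ph$ be block diagonal, with the $q'\times q'$ block of a group given by
\[
\Phi_{l'l}(x)=\mu_{l'}^{-\omega}f_l(\mu_{l'}x).
\]
If $f_l(x)=\sum_{j\in S}a_{lj}x^j$, then column $l$ of this block is $\sum_{j\in S}a_{lj}x^j\w_j$. So the columns of $\Ph$ lie in $\FM$. The interpolation conditions give $\Ph(1)=\I_p$. For $0\le x\le e^{-\gamma}$,
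\[
|\Phi_{l'l}(x)|\le\max\{\mu_{l'}^{-\omega},\,x^\omega\}\le e^{-\gamma\omega}=e^{-L},
\]
and hence $\|\Ph(x)\|_2\le pe^{-L}$.
\end{proof}

The stored vectors are the weighted group sums described in Section~\ref{sec:intro}. Forming them takes $\OM(mp)$ operations per iteration and no inner products.

\section{Analysis of the Lower Bounds} \label{sec:lower}

Section~\ref{sec:hard} shows that a successful sketch of one particular matrix must come from a $k$-dimensional space of rapidly growing polynomials. Sections~\ref{sec:lower:records} and \ref{sec:lower:oblivious} bound the growth that is available.

\subsection{The Hard Matrix} \label{sec:hard}

As in \cite{bn}, we hide the leading singular values behind a few values of high multiplicity. Let $x_0,\dots,x_t$ be the Gauss--Legendre nodes of $[0,1]$, and put $\lambda=e^\epsilon$ and $\nu=\lfloor(n-k)/(t+1)\rfloor$. Let $\M$ be the $n\times n$ diagonal matrix whose squared singular values are $\lambda$ with multiplicity $k$, each $x_l$ with multiplicity $\nu$, and zero otherwise. Then $\sigma_{k+1}^2\le1$.

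\begin{lemma}\label{lem:hard}
There is an event $\EM$, determined by $\X$ and of probability at least $1-\delta$, on which the following holds. The map $\y$ of \eqref{eq:y} is injective. Moreover, let $\FM$ be any space of $\RB^p$-valued polynomials of degree at most $t$ such that a sketch with range $\y(\FM)$ succeeds. Then $\FM$ has a $k$-dimensional subspace $\HM$ on which
\begin{equation}\label{eq:growth}
\|\f\|_{[0,\lambda]}\;\ge\;\frac{\lambda\,\|\f(\lambda)\|_2}{\sqrt2\,(t+1)}\;\ge\;e^{L'}\|\f\|_{[0,1]} .
\end{equation}
\end{lemma}

\begin{proof}
Since $L'>0$, we have $\nu\ge\frac{n}{2(t+1)}\ge98p^2(t+1)^2/\delta$. Let $\G\in\RB^{k\times p}$ and $\G_l\in\RB^{\nu\times p}$ be the blocks of rows of $\X$ that belong to $\lambda$ and to $x_l$. Let $\EM$ be the event that
\[
\|\G\|_F^2\le2p^2/\delta\qquad\text{and}\qquad\sigma_p(\G_l)\ge\sqrt\nu/2\quad\text{for all }l.
\]
The first condition fails with probability at most $\delta/2$ by Markov's inequality. By \cite[Corollary 5.35]{vershynin}, $\sigma_p(\G_l)\ge\sqrt\nu-\sqrt p-a$ with probability at least $1-2e^{-a^2/2}$. Take $a=\sqrt\nu/4\ge\sqrt p$. Then the second condition fails with probability at most $2(t+1)e^{-\nu/32}\le64(t+1)/\nu\le\delta/2$.

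The quadrature rule is exact up to degree $2t+1$, and its weights lie in $(0,1]$. So on $\EM$,
\begin{equation}\label{eq:twosides}
\|\y(\f)\|_2^2\ge\frac\nu4\sum_lx_l\|\f(x_l)\|_2^2\ge\frac\nu4\|\f\|_{[0,1]}^2,
\qquad
\|\U_k^T\y(\f)\|_2^2\le\frac{2p^2}{\delta}\lambda^2\|\f(\lambda)\|_2^2 .
\end{equation}
In particular, $\y$ is injective.

Let $\bf P$ be the orthogonal projector on $\y(\FM)$, and let $\bu\in\range(\U_k)$ be a unit vector. Success gives $\lambda\|(\I-{\bf P})\bu\|_2^2\le1+\epsilon$, so
\[
\|{\bf P}\bu\|_2^2\ge1-(1+\epsilon)e^{-\epsilon}\ge\epsilon^2/6 .
\]
Thus ${\bf P}\,\range(\U_k)$ has dimension $k$. Let $\HM\subset\FM$ be its preimage under $\y$. Because $\|\U_k^T{\bf P}\bu\|_2\ge\bu^T{\bf P}\bu=\|{\bf P}\bu\|_2^2$, every $\f\in\HM$ satisfies $\|\U_k^T\y(\f)\|_2^2\ge\frac{\epsilon^2}{6}\|\y(\f)\|_2^2$. With \eqref{eq:twosides} this gives
\[
\lambda^2\|\f(\lambda)\|_2^2\ge\frac{\epsilon^2\delta n}{96p^2(t+1)}\|\f\|_{[0,1]}^2\ge2(t+1)^2e^{2L'}\|\f\|_{[0,1]}^2,
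\]
which is the second inequality of \eqref{eq:growth}. The first is Lemma~\ref{lem:muntz} with $u=0$, applied to the coordinates of $\f(\lambda\,\cdot)$, since $\|\f(\lambda\,\cdot)\|_{[0,1]}=\lambda^{-1}\|\f\|_{[0,\lambda]}$.
\end{proof}

Fix a basis of $\FM$, and let $\Psi(u)$ be half the logarithm of its Gram determinant for the norm $\|\cdot\|_{[0,e^u]}$. These norms increase with $u$, so $\Psi$ is nondecreasing. By the min--max principle for a pair of Gram matrices,
\begin{equation}\label{eq:volume}
\|\f\|_{[0,e^{u+\epsilon}]}\ge e^{L'}\|\f\|_{[0,e^u]}\ \text{ on a $k$-dimensional subspace}
\ \Longrightarrow\ \Psi(u+\epsilon)-\Psi(u)\ge kL' .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}} \label{sec:lower:records}

Assume $\EM$. Let $\FM$ be the space of a successful record, and take $\HM$ from Lemma~\ref{lem:hard}.

(i) The space $\FM$ has a basis of monomials $x^j\w$, with at most $c_j$ of degree $j$. The inner product of $x^j\w$ and $x^{j'}\w'$ on $[0,e^u]$ is $e^{u(j+1)}e^{u(j'+1)}$ times their inner product on $[0,1]$. Hence $\Psi(\epsilon)-\Psi(0)\le\epsilon\sum_j(j+1)c_j$. Now apply \eqref{eq:growth} and \eqref{eq:volume}.

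(ii) Take a nonzero $\f\in\HM$. Each of its coordinates has at most $s$ terms. Apply Lemma~\ref{lem:muntz} with $u=\epsilon$ to each, sum the squares, and compare with the second inequality of \eqref{eq:growth}.

(iii) Let $s_l$ be the number of iterations at which column $l$ is stored. Coordinate $l$ of any $\f\in\FM$ has at most $s_l$ terms. Since $\sum_ls_l\le c$, fewer than $k$ indices have $s_l>c/k$. Some nonzero $\f\in\HM$ has all of these coordinates equal to zero at $x=\lambda$. Argue as in (ii) with the other coordinates. \qed

\subsection{Proof of Theorem~\ref{thm:oblivious}} \label{sec:lower:oblivious}

Read each column of $\Om$ as the list of coefficients of a vector polynomial, and let $\FM$ be the span of these polynomials. On the input $\sqrt\tau\,\M$ the sketch has range $\y(\FM_\tau)$. Here $\FM_\tau=\{\f(\tau\,\cdot):\f\in\FM\}$, and $\y$ is the map \eqref{eq:y} of $\M$ itself. A subspace succeeds for $\sqrt\tau\,\M$ exactly when it succeeds for $\M$.

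(i) Choose $\tau_i\to\infty$ with $\inf_i\pi(\tau_i)>\delta$. With probability greater than $\delta$, the sketch succeeds for infinitely many $i$. Fix such an outcome in $\EM$.

Build a basis of $\FM$ by successively extending bases of its subspaces of degree at most $0,1,\dots,t$. The leading terms of the basis elements are linearly independent, and $\tau^{-\deg\f}\f(\tau\,\cdot)$ tends to the leading term of $\f$ as $\tau\to\infty$. Since $\y$ is injective, the projector on $\y(\FM_\tau)$ converges to the projector on the range of a record of size $\dim\FM\le c$. Success is a closed condition, so this record succeeds. Parts (i) and (ii) of Theorem~\ref{thm:lower} were proved on $\EM$, and they give the claim.

(ii) Assume $\EM$. If the sketch succeeds at $\tau=e^u$, then Lemma~\ref{lem:hard} for $\FM_\tau$ and \eqref{eq:volume} give $\Psi(u+\epsilon)-\Psi(u)\ge kL'$, where $\Psi$ belongs to $\FM$. On the other hand,
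\[
\int_0^1\big(\Psi(u+\epsilon)-\Psi(u)\big)\,du\le\epsilon\big(\Psi(2)-\Psi(0)\big).
\]
Lemma~\ref{lem:muntz} with $s=t+1$ gives $x\|\f(x)\|_2\le\sqrt2(t+1)e^{6(t+1)}\|\f\|_{[0,1]}$ for $1\le x\le e^2$. Hence
\[
\|\f\|_{[0,e^2]}^2\le\big(1+4(t+1)^2e^{12(t+1)}\big)\|\f\|_{[0,1]}^2\le e^{14(t+1)}\|\f\|_{[0,1]}^2,
\]
and $\Psi(2)-\Psi(0)\le7(t+1)c$. So on $\EM$ the successful $u\in[0,1]$ have measure at most $7\epsilon(t+1)c/(kL')$. By Fubini's theorem, $\int_0^1\pi(e^u)\,du\le\delta+7\epsilon(t+1)c/(kL')$. \qed

\section{Gap-Dependent Bounds} \label{sec:gap}

Sections~\ref{sec:init} and \ref{sec:conv} assume no relation between $\gamma$ and $\epsilon$. We may therefore let $\gamma$ be a lower bound on the spectral gap.

\begin{theorem}
Suppose that $\sigma_k>0$ and $\sigma_k^2\ge e^\gamma\sigma_{p+1}^2$ with $\gamma\in(0,1]$. Let $\X$ and $L$ be as in Section~\ref{sec:main:upper}, and let $t=\lceil4L/\sqrt\gamma\rceil$. There is a record of size at most $7(p+L)/\sqrt\gamma$, with $\W_j$ depending only on $p,\gamma,L$, such that $\tan\theta_k(\U_k,\R)\le\epsilon$ with probability at least $1-\delta$.
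\end{theorem}

\begin{proof}
The choice $S=\{1,\dots,t\}$, $q=\lfloor L\rfloor$ satisfies \eqref{eq:cond}, because $\gamma t^2/2\ge8L^2$. The record of Theorem~\ref{thm:filter} has size $p$ or $t\lceil p/q\rceil\le\frac{9L}{2\sqrt\gamma}\big(1+\frac{3p}{2L}\big)$. In Lemma~\ref{lem:init} we have $\bd_i=\bd_i'$ for $i\le k$. So $\range(\R)$ contains the columns of $\U_k+{\bf E}$, where ${\bf E}=[\bd_1/\sigma_1,\dots,\bd_k/\sigma_k]$. Since $\U_k^T{\bf E}={\bf 0}$, the tangent is at most $\|{\bf E}\|_F\le\epsilon$.
\end{proof}

The full Krylov matrix at this depth has about $4pL/\sqrt\gamma$ columns. The saving grows with the precision, since $L$ contains $\ln(1/\epsilon)$.

\section{Conclusions and Discussions}

We have determined how much of the power iteration must be stored to reach a given gap-independent accuracy in high dimension. Firstly, between the Lanczos and the power method iteration counts, the optimal product of iterations and stored vectors is of order $(k+\log n)\log n/\epsilon$. Secondly, for $k\gg\log n$ and away from the Lanczos end, this product is $(1+o(1))\,k\ln n/(2\epsilon)$. Thirdly, the optimum is reached by combining columns within an iterate. Selecting columns loses a factor of order $\min\{k,\log n\}$, and oblivious combinations of different iterates bring no further gain.

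We have not found the leading constant for $k=\OM(\log n)$ or at the Lanczos end. We also make no claim about floating point arithmetic. Our records use a monomial basis, as $\K$ does, and the precision they require remains to be studied.

\appendix

\section{Proof of Lemma~\ref{lem:muntz}} \label{app:muntz}

We may assume that $f$ has exactly $s\ge1$ terms and, by continuity, that $u>0$. Let $a=t+1$, and let $1\le a_1<\dots<a_s\le a$ be the exponents of $xf(x)$. The norm of $xf(x)$ in $L^2([0,1],dx/x)$ is $\|f\|_{[0,1]}$. The M\"untz--Legendre polynomials are
\[
P_i(x)=\frac1{2\pi\mathrm i}\oint\frac{x^w}{w-a_i}\prod_{i'<i}\frac{w+a_{i'}}{w-a_{i'}}\,dw,\qquad i=1,\dots,s,
\]
where the contour surrounds $a_1,\dots,a_s$. They form an orthogonal basis of $\mathrm{span}\{x^{a_1},\dots,x^{a_s}\}$ in this space, and $\int_0^1P_i^2\,dx/x=1/(2a_i)$. (This is the orthogonality relation of \cite{bez} for the exponents $a_i-\frac12$.) By the Cauchy--Schwarz inequality and $\sum_i2a_i\le2a^2$,
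\[
e^u|f(e^u)|\le\sqrt2\,a\,\max_i|P_i(e^u)|\;\|f\|_{[0,1]} .
\]
Take the circle $|w|=a+\rho$ as the contour. On it, $|w-a_i|\ge\rho$ and $|w+a_i|/|w-a_i|\le1+2a/\rho$ for all $i$. Therefore
\[
|P_i(e^u)|\le\Big(1+\frac a\rho\Big)\Big(1+\frac{2a}\rho\Big)^{s-1}e^{u(a+\rho)}\le\exp\Big(ua+u\rho+\frac{2as}{\rho}\Big).
\]
The choice $\rho=\sqrt{2as/u}$ proves the lemma. \qed

\section{From Approximate Vectors to Matrix Norm Bounds} \label{app:norm}

We use the following result of Gu \cite[Theorem 3.4]{gu}: if $\rk({\bf B})\le l$ and $\|\M-{\bf B}\|_F^2\le\|\M-\M_l\|_F^2+\Delta$, then $\|\M-{\bf B}\|_2^2\le\sigma_{l+1}^2+\Delta$. The idea of applying it at the last well-separated singular value is from \cite{musco}.

\begin{lemma}\label{lem:norm}
For $\gamma=\epsilon/(1+\epsilon)$, the conclusion of Lemma~\ref{lem:init} implies \eqref{eq:goal} for all $k\le p$.
\end{lemma}

\begin{proof}
Put $\Delta=\gamma^2\alpha/2\ge\epsilon^2\alpha/8$. Comparing power series gives
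\begin{equation}\label{eq:series}
e^\gamma\alpha+\Delta\le\frac{\alpha}{1-\gamma}=(1+\epsilon)\alpha .
\end{equation}
Let $h$ be the number of $i\le p'$ with $\lambda_i\ge e^\gamma\alpha$. Then $\lambda_{h+1}\le e^\gamma\alpha$, and $\bd_i=\bd_i'$ for $i\le h$. For $0\le l\le h$,
\[
\|\M-\Q(\Q^T\M)_l\|_F^2\le\|\M-\Q\Q^T\M_l\|_F^2
=\|\M-\M_l\|_F^2+\sum_{i\le l}\|(\I-\Q\Q^T)\bd_i\|_2^2
\le\|\M-\M_l\|_F^2+\Delta .
\]
Gu's theorem gives $\|\M-\Q(\Q^T\M)_l\|_2^2\le\lambda_{l+1}+\Delta$. The display also says that $\sum_{i\le l}\big(\lambda_i-\sigma_i^2(\Q^T\M)\big)\le\Delta$, and every term of this sum is nonnegative. This proves \eqref{eq:goal} for $k\le h$.

Now let $h<k\le p$. The matrices $\Q(\Q^T\M)_l$ are projections of $\M$ on nested subspaces, so their errors do not increase with $l$. By \eqref{eq:series},
\[
\|\M-\Q(\Q^T\M)_k\|_2^2\le\lambda_{h+1}+\Delta\le(1+\epsilon)\alpha\le\lambda_{k+1}+\epsilon\alpha .
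\]
If $\alpha=0$, then $\lambda_k=0$ and the second part of \eqref{eq:goal} is trivial. Otherwise $p'=p$. Let $\y=\sum_{i\le p}a_i\y_i$. Its component along $\bu_1,\dots,\bu_p$ shows that $\|\y\|_2^2\ge\alpha\|\ba\|_2^2$. Its component along $\{\bu_j:\lambda_j\le e^{-\gamma}\alpha\}$ has squared norm at most $\Delta\|\ba\|_2^2$. Hence
\[
\|\M^T\y\|_2^2\ge e^{-\gamma}\alpha\big(\|\y\|_2^2-\Delta\|\ba\|_2^2\big)\ge e^{-\gamma}(\alpha-\Delta)\|\y\|_2^2 .
\]
These $\y$ form a $p$-dimensional subspace of $\range(\R)$, so $\sigma_k^2(\Q^T\M)\ge(1-\gamma)\alpha-\Delta$. With $\lambda_k\le e^\gamma\alpha$ and \eqref{eq:series}, we obtain $\lambda_k-\sigma_k^2(\Q^T\M)\le(\epsilon+\gamma)\alpha\le2\epsilon\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tradeoff}} \label{app:tradeoff}

Put $\delta=1/3$ and $\ell=\frac12\ln n$. For the upper bounds we use only $k$ columns of $\X$, that is, Theorem~\ref{thm:upper} with block size $k$. Uniformly in $\epsilon\in[t^{-2},1]$, both $L$ and $L'$ equal $(1+o(1))\ell$. The last iterate alone gives
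\begin{equation}\label{eq:power}
\epsilon^\star\le\epsilon^\star_{\rm col}\le(1+o(1))\,\ell/t=o(1).
\end{equation}
For large $n$, the value $\epsilon=t^{-2}$ violates \eqref{eq:few} for every $s\le t+1$. By Theorem~\ref{thm:oblivious}(i), neither it nor any smaller value is attainable. So we need only consider $t^{-2}\le\epsilon=o(1)$, and there $\gamma=(1+o(1))\epsilon$.

{\bf Lower bounds.} Inequality \eqref{eq:few} implies $\epsilon=\Omega\big(\frac\ell t\cdot\frac{\ell}{s+\ell}\big)$. If $s=o(\ell)$, it implies $\epsilon\ge(1-o(1))\ell/t$. For column records it holds with $s=\min\{c/k,t+1\}$ by Theorem~\ref{thm:lower}, and this gives both lower bounds on $\epsilon^\star_{\rm col}$. For general compressions, Theorem~\ref{thm:oblivious}(i) gives \eqref{eq:few} with $s=\min\{c,t+1\}$, together with $\epsilon\ge(1-o(1))k\ell/(ct)$. These imply both lower bounds on $\epsilon^\star$.

{\bf Upper bounds up to constants.} Corollary~\ref{cor:size} and \eqref{eq:power} give
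\[
\epsilon^\star=\OM\Big(\frac{\ell^2}{t^2}+\frac\ell t\min\Big\{1,\frac{k+\ell}{c}\Big\}\Big),
\]
and $\min\{1,\frac{k+\ell}{c}\}\le2\frac{k+\ell}{c+\ell}$. For column records, apply Theorem~\ref{thm:upper} with $q=1$ and the last $s=\min\{\lfloor c/k\rfloor,t\}$ iterations. With \eqref{eq:power} this gives $\epsilon^\star_{\rm col}=\OM\big(\frac\ell t\min\{1,\frac\ell s\}\big)$.

{\bf Sharp upper bounds.} For $\epsilon^\star_{\rm col}$, use \eqref{eq:power}. For $\epsilon^\star$, the hypotheses say that $\ell c/k=o(\min\{c,t\})$. Choose integers $s$ with $\ell c/k=o(s)$ and $s=o(\min\{c,t\})$. Let $S$ be the last $s$ iterations, $b=\lfloor c/s\rfloor$, and $q=\lceil k/b\rceil$. Then
\[
\sum_{j\in S}j=(1+o(1))\,st,\qquad q=(1+o(1))\,ks/c,\qquad \ell=o(q).
\]
So \eqref{eq:cond} holds for some $\epsilon=(1+o(1))\,\ell q/(st)=(1+o(1))\,k\ell/(ct)$. The record of Theorem~\ref{thm:upper} has size $s\lceil k/q\rceil\le sb\le c$, or size $k\le c$ if $\gamma t\ge L$. \qed

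\end{document}
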